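# A Short Proof of Consistency for Group Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of groups of variables in linear regression by Group Orthogonal Matching Pursuit (Group-OMP), and give a short, self-contained proof of the consistency theorem of Lozano, Świrszcz and Abe. The proof needs no progress lemma, no case analysis and no duality of mixed norms. After a union bound on the noise, one inequality excludes a first wrong selection, and the normal equations at the output give the rest. The same argument replaces the number of variables in the leading factor of the stopping threshold by the largest group size. It also lowers the constant in the signal condition from $\sqrt8$ to $2$, which is optimal for the theorem so strengthened. One $\ell_\infty$ bound in the original statement is false as printed, apparently through a misprint. We give a counterexample and prove the corrected bound.

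## 1 Introduction

In many regression problems the explanatory variables come in known groups, such as the levels of a factor, and one wants to learn which groups affect the response. Group-OMP does this greedily. It adds the group most correlated with the residual, refits by least squares, and stops once all correlations are small.

For individual variables, Tropp [10] proved that OMP succeeds without noise under his Exact Recovery Condition, and Zhang [14] proved consistency under random noise. Lozano, Świrszcz and Abe [6] extended both results to groups. Their proof follows Zhang's. It bounds the best good correlation from below at every iteration, and feeds this bound into an induction with four cases. For three lemmas and the final counting step, it refers to the arguments of [14].

This paper gives a complete proof that is shorter than that sketch. The simplification is that *one never has to show that the algorithm makes progress*. A group is selected only if its correlation exceeds the stopping threshold, and this is already the lower bound needed to exclude a mistake. Accuracy is then a property of the output alone, and follows by inverting one Gram matrix.

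Several ingredients are borrowed. Theorem 1 is Tropp's argument [10] in group form; see also [3, 6]. Splitting the residual along the span of the true variables is standard [4, 10, 12, 14]. The inequality that excludes a mistake occurs as one of the four cases in [6]. The Gaussian estimates and the idea of counting missed variables are Zhang's [14], and inverting the Gram matrix of the true variables is familiar from analyses of the Lasso [11]. Our contribution is to show that these pieces suffice.

Among related results, Cai and Wang [2] treat individual variables by an induction that rests on an eigenvalue bound for Schur complements. Joseph [5] adapts Zhang's analysis to random designs and bounds the mean square of the missed coefficients. Noisy group recovery is studied under coherence or restricted isometry hypotheses in [1, 4, 13], and for logistic and kernel models in [7, 9]. We know of no earlier proof of the full theorem of [6] other than the one outlined there.

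Section 2 recalls the model and the algorithm. Section 3 contains the theorems and their complete proofs. Section 4 tests the statements on two examples, and Section 5 concludes.

## 2 Group Orthogonal Matching Pursuit

Let $y=X\bar\beta+\nu$, where $X=[f_1,\dots,f_d]\in\mathbb R^{n\times d}$ is fixed and $\nu$ has independent $N(0,\sigma^2)$ entries. The indices $1,\dots,d$ are partitioned into groups $G_1,\dots,G_J$. A set of indices used as a subscript restricts a matrix to those columns, or a vector to those entries. A star denotes transposition. As in [6], $X_G^*X_G=I$ for every group $G$.

Given a residual $r$, we call $\|X_G^*r\|_2$ the *score* of $G$. The algorithm is shown in Figure 1.

> **Input:** $X$, its groups, $y$, and a threshold $\epsilon>0$.
>
> Start from $\mathcal G=\emptyset$ and $\beta=0$, and repeat:
>
> 1. Put $r=y-X\beta$ and take a group $G$ of largest score, breaking ties arbitrarily.
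> 2. If this score is at most $\epsilon$, stop and return $\hat{\mathcal G}=\mathcal G$ and $\hat\beta=\beta$.
> 3. Add $G$ to $\mathcal G$, and let $\beta$ minimize $\|y-X\beta\|_2$ among vectors supported on the groups in $\mathcal G$.

*Figure 1: Group-OMP. The outputs are called $\mathcal G^{(k-1)}$ and $\beta^{(k-1)}$ in [6].*

A least squares residual is orthogonal to the fitted columns, so groups already selected have score zero. In particular, the algorithm stops after at most $J$ selections.

## 3 Consistency Results

### 3.1 Notation

The groups of the true model are called *good* and form the set $\mathcal G_{\rm good}$. The others are *bad*. The corresponding sets of indices are $g_{\rm good}\supseteq\operatorname{supp}(\bar\beta)$ and $g_{\rm bad}$. Put
$$A=X_{g_{\rm good}},\qquad B=X_{g_{\rm bad}},\qquad s=|g_{\rm good}|,\qquad b=\max_j|G_j|.$$

Let $\rho$ be the least eigenvalue of $A^*A$. We assume $\rho>0$ throughout. Since the columns are unit vectors, $\rho\le1$. Write $A^+=(A^*A)^{-1}A^*$, so that $P=AA^+$ is the orthogonal projection onto the range of $A$. The recovery constant of [6] is
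$$\mu=\sup\Big\{\sum_{H\text{ good}}\|(A^+Bv)_H\|_2\ :\ \sum_{G\text{ bad}}\|v_G\|_2=1\Big\},$$
with $\mu=0$ if there are no bad groups.

Let $\beta'$ be the least squares fit on the good groups. It equals $A^+y$ on $g_{\rm good}$ and vanishes elsewhere. Finally, fix $\eta\in(0,1/2)$ and set
$$t_N=\sigma\sqrt{2\ln(2N/\eta)}.$$

### 3.2 The Noiseless Case

**Theorem 1.** *For every bad group $G$ and every $r\in\mathbb R^n$,*
$$\|X_G^*Pr\|_2\le\mu\max_{H\text{ good}}\|X_H^*r\|_2 .$$

*Proof.* Let $u\in\mathbb R^{|G|}$ be a unit vector and put $a=A^+X_Gu$. Then $PX_Gu=Aa$, and $\sum_H\|a_H\|_2\le\mu$ by the definition of $\mu$. By Cauchy–Schwarz,
$$\langle u,X_G^*Pr\rangle=\langle Aa,r\rangle=\sum_{H\text{ good}}\langle a_H,X_H^*r\rangle\le\mu\max_{H\text{ good}}\|X_H^*r\|_2 .$$
Now maximize over $u$. $\square$

The case $Pr=r$ is Theorem 1 of [6]. Without noise, $Pr=r$ holds as long as only good groups have been selected, so $\mu<1$ prevents a first mistake.

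### 3.3 The Noisy Case

The next theorem describes the output with no assumption on the size of the true coefficients.

**Theorem 2.** *Suppose that $\mu<1$ and*
$$\epsilon>\frac{\sigma\sqrt{2b\ln(2d/\eta)}}{1-\mu}.\tag{1}$$
*Let $q=|\mathcal G_{\rm good}\setminus\hat{\mathcal G}|$ be the number of missed groups. With probability at least $1-2\eta$, the following four statements hold together:*

- (C1) $\ \hat{\mathcal G}\subseteq\mathcal G_{\rm good}$;
- (C2) $\ \|\hat\beta-\beta'\|_2\le\epsilon\sqrt q/\rho$;
- (C3) $\ \|\beta'-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2s/\eta)/\rho}$;
- (C4) $\ q\le2\,\big|\{G\in\mathcal G_{\rm good}:\|\bar\beta_G\|_2<\sqrt8\,\epsilon/\rho\}\big|$.

If no good group is weak, the selection is exact.

**Theorem 3.** *Suppose in addition that $\|\bar\beta_G\|_2\ge2\epsilon/\rho$ for every good group $G$. Then, with probability at least $1-2\eta$,*
$$\hat{\mathcal G}=\mathcal G_{\rm good}\qquad\text{and}\qquad\|\hat\beta-\bar\beta\|_\infty\le\sigma\sqrt{2\ln(2s/\eta)/\rho}.$$

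Theorems 2 and 3 of [6] assume more: they have $d$ in place of $b$ in (1), and $\sqrt8$ in place of $2$ in the signal condition. The conclusions are the same, with one exception. The last bound is printed in [6] with the number of good groups $|\mathcal G_{\rm good}|$ in place of $s=|g_{\rm good}|$, although it is deduced there from (C3), which has $|g_{\rm good}|$. Section 4.1 shows that the printed version is false.

*Proof of Theorems 2 and 3.*

**The noise.** Define $\xi\in\mathbb R^d$ by
$$\xi_{g_{\rm good}}=A^+\nu=(\beta'-\bar\beta)_{g_{\rm good}},\qquad \xi_{g_{\rm bad}}=B^*(I-P)\nu .$$
Each $\xi_i$ is a centered Gaussian. Its variance is $\sigma^2[(A^*A)^{-1}]_{ii}\le\sigma^2/\rho$ for good $i$, and $\sigma^2\|(I-P)f_i\|_2^2\le\sigma^2$ for bad $i$. By the tail bound $\Pr(|N(0,1)|>t)\le2e^{-t^2/2}$ and a union bound, with probability at least $1-2\eta$,
$$|\xi_i|\le t_s/\sqrt\rho\quad(i\text{ good}),\qquad |\xi_i|\le t_d\quad(i\text{ bad}).\tag{2}$$
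We work on this event. Its first half is (C3). Since $\rho\le1$ and, by (1), $\sqrt b\,t_s\le\sqrt b\,t_d<(1-\mu)\epsilon$, we also have
$$\|\xi_G\|_2<\epsilon/\rho\quad(G\text{ good}),\qquad\|\xi_G\|_2<(1-\mu)\epsilon\quad(G\text{ bad}).\tag{3}$$

**There is no first mistake.** Suppose $G$ is the first bad group to be selected. At that moment $r-\nu$ lies in the range of $A$, so $X_G^*r=X_G^*Pr+\xi_G$. The score $c$ of $G$ is the largest score, and $c>\epsilon$. Theorem 1 and (3) give
$$c\le\mu c+\|\xi_G\|_2<\mu c+(1-\mu)\epsilon<c.$$
This contradiction proves (C1).

**The output.** Now let $r=y-X\hat\beta$. The blocks of $A^*r$ vanish on the selected groups and have norm at most $\epsilon$ on the $q$ missed groups. By (C1), $(\beta'-\hat\beta)_{g_{\rm good}}=A^+r$ and $(\beta'-\hat\beta)_{g_{\rm bad}}=0$. Hence
$$\|\beta'-\hat\beta\|_2^2=\|(A^*A)^{-1}A^*r\|_2^2\le q\,(\epsilon/\rho)^2,\tag{4}$$
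which is (C2).

On a missed group $G$ we have $\hat\beta_G=0$, so by (3)
$$\|(\beta'-\hat\beta)_G\|_2=\|\bar\beta_G+\xi_G\|_2>\|\bar\beta_G\|_2-\epsilon/\rho .$$
A missed group with $\|\bar\beta_G\|_2\ge\sqrt8\,\epsilon/\rho$ therefore contributes more than $2(\epsilon/\rho)^2$ to the left side of (4). At most half of the $q$ missed groups can do so, which gives (C4).

Under the hypothesis of Theorem 3, every missed group contributes more than $(\epsilon/\rho)^2$, so (4) forces $q=0$. Then $\hat{\mathcal G}=\mathcal G_{\rm good}$ and $\hat\beta=\beta'$, and (C3) is the required bound. $\square$

Table 1 compares the two arguments.

| Step | In [6] | Here |
|---|---|---|
| Theorem 1 | An inverse map (Lemma 1), dual mixed norms (Lemma 2), and the norm of an adjoint | Cauchy–Schwarz |
| Noise and (C3) | Lemmas 4 and 5, proofs omitted | The same estimates, proved in (2) and (3) |
| (C1) | Induction with four cases, using the progress bound of Lemma 3 | One inequality at the first mistake |
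| (C2) | Lemma 3, proof omitted, and the same cases | The normal equations, used once in (4) |
| (C4) | Proof omitted | Read off from (4) |

*Table 1: The steps of the two proofs.*

## 4 Examples

This section concerns the form of Theorem 3 and is not used in its proof. Both examples have $X=I_d$ and $\sigma=1$, so that $\mu=0$ and $\rho=1$.

### 4.1 Groups versus variables in the error bound

**Example 1.** Take one good group $G$ of size $20$, one bad singleton, and $\eta=1/4$. Choose $\epsilon$, and then $\|\bar\beta_G\|_2$, large enough to meet the hypotheses of [6, Theorem 3]. Whenever $\hat{\mathcal G}=\{G\}$, we have $\|\hat\beta-\bar\beta\|_\infty=\|\nu_G\|_\infty$. The printed bound, with $|\mathcal G_{\rm good}|=1$, would thus give $\|\nu_G\|_\infty\le\sqrt{2\ln8}<2.04$ with probability at least $1/2$. This event has probability less than $0.96^{20}<0.45$.

So the $\ell_\infty$ bound has to count variables. The printed right-hand side does become valid if the error is averaged within each group.

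**Proposition 1.** *Let $m=|\mathcal G_{\rm good}|$. Under the hypotheses of Theorem 3, with probability at least $1-2\eta$, we have $\hat{\mathcal G}=\mathcal G_{\rm good}$ and*
$$\max_G\frac{\|\hat\beta_G-\bar\beta_G\|_2}{\sqrt{|G|}}\le\sigma\sqrt{2\ln(2m/\eta)/\rho}.$$

*Proof.* We may assume $\sigma>0$. Fix a good group $G$. Put $z_i=\sqrt\rho\,\xi_i/\sigma$, a centered Gaussian of variance at most $1$, and let $R=(|G|^{-1}\sum_{i\in G}z_i^2)^{1/2}$. We bound the tail of $R$ through the hyperbolic cosine, a device used by Pinelis [8].

For $t>0$, the function $x\mapsto\cosh(t\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. By the inequalities of Markov and Jensen,
$$\Pr(R>t)\le\frac{\mathbb E\cosh(tR)}{\cosh(t^2)}\le\frac{\max_{i\in G}\mathbb E\cosh(tz_i)}{\cosh(t^2)}\le\frac{e^{t^2/2}}{\cosh(t^2)}\le2e^{-t^2/2}.$$
Take $t=t_m/\sigma$. With probability at least $1-\eta$, all good groups satisfy $\|\xi_G\|_2\le\sqrt{|G|}\,t_m/\sqrt\rho$. Use this event in place of the first half of (2). It still yields (3), which is all that was needed to prove $\hat{\mathcal G}=\mathcal G_{\rm good}$ and $\hat\beta=\beta'$. Thus $\hat\beta_G-\bar\beta_G$ equals $\xi_G$ on good groups and vanishes on bad ones. $\square$

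### 4.2 The constant in the signal condition

**Example 2.** Let all groups be good singletons. Fix $\eta$ and $\kappa\in[1,2)$, and take $\epsilon=t_d+1$ and $\bar\beta_i=\kappa\epsilon$ for every $i$. Then (1) holds, and the algorithm selects exactly the indices with $|y_i|>\epsilon$. Index $i$ is therefore missed whenever
$$-(\kappa-1)\epsilon-1\le\nu_i\le-(\kappa-1)\epsilon.$$
These $d$ events are independent, and each has probability at least
$$(2\pi)^{-1/2}e^{-((\kappa-1)\epsilon+1)^2/2}=d^{-(\kappa-1)^2+o(1)}\qquad(d\to\infty).$$
Since $(\kappa-1)^2<1$, some index is missed with probability tending to one. Under (1), the constant $2$ in Theorem 3 thus cannot be lowered.

## 5 Concluding Remarks

The proof uses three properties of Group-OMP:

- Each iterate is supported on the selected groups.
- A group enters only when its score is maximal and exceeds $\epsilon$.
- The output is a least squares fit on the selected groups, with all scores at most $\epsilon$.

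Theorems 2 and 3 therefore hold for any terminating procedure with these properties, even one that postpones refitting or deletes groups along the way. Gaussianity enters their proof only through the tail bound behind (2), so they also hold for independent noise with $\mathbb Ee^{\lambda\nu_i}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. We leave open whether the logistic and kernel versions [7, 9] admit equally short proofs.
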